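# Ancestral Maximum Likelihood is Unique-Games-Hard to Approximate within 1.057 under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ancestral maximum likelihood (AML) asks for a tree, edge probabilities and ancestral sequences that together make a given alignment as likely as possible. Addario-Berry et al. proved that AML is NP-hard. Hauptmann and Lamp later showed that its negative log-likelihood is NP-hard to approximate within any factor below $1577/1576$.

We raise this factor to $1.057$ for binary sequences, using a randomized reduction from Unique Games. Given the NP-hardness of Unique Games, proved in a 2026 preprint of OpenAI, no polynomial-time algorithm attains this ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same hypotheses, the bound also holds for maximum likelihood, maximum parsimony and the Steiner tree problem in graphs.

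The original hardness proof encodes a vertex cover in a tree of depth two. We encode a covering problem that changes over time, in which a tree pays both for keeping a cover and for changing it.

## 1 Introduction

### 1.1 Background

The two main character-based criteria for choosing a phylogeny are *maximum parsimony* (MP) and *maximum likelihood* (ML). Ancestral maximum likelihood combines features of both: it fits a substitution probability to each edge, and it commits to one sequence at each internal vertex. Addario-Berry, Chor, Hallett, Lagergren, Panconesi and Wareham [1] proved that AML is NP-hard by reanalysing the reduction of Day, Johnson and Sankoff [9] for MP. Chor and Tuller [6] and Roch [20] then proved that ML is NP-hard.

It is natural to ask how closely the optimal negative log-likelihood can be approximated. Alon et al. [2] treated AML as a Steiner tree problem and obtained the ratio $16/9$. The ratio $\ln 4+\varepsilon\approx1.39$ is now known to be achievable [12].

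The known lower bounds are very close to 1. The best explicit ones we are aware of are $1577/1576\approx1.0006$ for AML and $359/358$ for MP, due to Hauptmann and Lamp [14]. Foroughmand-Araabi and Goliaei [12] recently proved hardness within an unspecified constant for further versions of AML. Even for Steiner trees in arbitrary graphs, the established bound is the $96/95\approx1.0105$ of Chlebík and Chlebíková [5] (see also [11]). A preprint of Çivril [7] announced larger constants for graphs, but later work [11] still quotes $96/95$.

In this paper we give a randomized reduction from Unique Games showing that binary AML is hard to approximate within $1.057$. The same reduction applies to ML, MP and Steiner trees in graphs. Our hypotheses are stronger than those of [5, 14] in two respects. Because the reduction is randomized, we assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ rather than $\mathrm{P}\ne\mathrm{NP}$. We also use Khot's Unique Games Conjecture [15], proved in the recent preprint [19]. A reader who prefers not to rely on that preprint may regard our results as conditional on the conjecture.

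### 1.2 Definitions

Let $S$ be a set of $n$ binary sequences of length $k$, and let $T$ be a tree whose leaves are labelled bijectively by $S$. A labelling $\lambda$ assigns sequences of length $k$ to the internal vertices. We write $d_e$ for the Hamming distance across the edge $e$. Given edge probabilities $\mathbf p$, the two-state symmetric model gives the likelihood
$$\mathcal L(T,\mathbf p,\lambda)=\prod_{e\in E(T)}p_e^{d_e}(1-p_e)^{k-d_e}.$$
As in [1], the constant root factor $2^{-k}$ is left out. Corollary 2 restores it for AML.

> **Ancestral Maximum Likelihood**
> **Input:** A set $S$ of $n$ binary sequences of length $k$.
> **Goal:** Find $T,\mathbf p,\lambda$ minimizing the *loss* $-\ln\mathcal L(T,\mathbf p,\lambda)$.

The model has $p_e\le1/2$, but it is also common to allow all $p_e\in[0,1]$. Our main theorem holds under either convention. Under the second, the best $p_e$ is $d_e/k$ and the loss is $k\sum_eH(d_e/k)$, where $H$ is the binary entropy in nats. Up to scaling, this is Version III of the problem in [1].

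We also consider two related problems.

> **Maximum Likelihood**
> **Input:** A set $S$ as above.
> **Goal:** Find $T,\mathbf p$ minimizing the *loss* $-\ln\sum_\lambda\mathcal L(T,\mathbf p,\lambda)$.

> **Maximum Parsimony**
> **Input:** A set $S$ as above.
> **Goal:** Find $T,\lambda$ minimizing $\sum_ed_e$.

Approximation ratios always refer to these minimization objectives. The source of hardness is the following problem.

> **Unique Games**
> **Input:** A bipartite multigraph with edge set $E$, and a permutation $\pi_e$ of $[R]$ for each edge $e=uw$, where $u$ is the left endpoint.
> **Goal:** Find an assignment $\psi$ from the vertices to $[R]$ maximizing the fraction of edges with $\pi_e(\psi(w))=\psi(u)$. The maximum is the *value* of the game.

**Fact 1** (Unique Games Theorem [15, 19])**:** For every $\gamma>0$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\gamma$ from games of value at most $\gamma$.

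We need one more outside result. Let $\Omega$ be a finite set with the uniform measure, and let $g:\Omega^R\to[0,1]$ have Efron–Stein decomposition $g=\sum_Ag_A$. Put $\mathrm{Inf}_j^{\le d}(g)=\sum_{A\ni j,\,|A|\le d}\|g_A\|_2^2$. This quantity is convex in $g$ and at most 1, and its sum over $j$ is at most $d$.

**Fact 2** (Mossel [18]; see [3, Theorem 2.5 of the arXiv version])**:** Let $\mu$ be a distribution on $\Omega^r$ with full support, under which every pair of coordinates is uniform on $\Omega^2$. For every $\xi>0$ there are $\tau,d>0$ with the following property for all $R$. If $g_1,\dots,g_r:\Omega^R\to[0,1]$ satisfy $\mathrm{Inf}_j^{\le d}(g_t)<\tau$ for all $j$ and $t$, then
$$\Big|\mathbb E\prod_tg_t(x^t)-\prod_t\mathbb Eg_t\Big|\le\xi,$$
where the columns $(x^1_j,\dots,x^r_j)$, $j\in[R]$, are drawn independently from $\mu$.

## 2 The Hardness of Approximating Ancestral Likelihood

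We first recall the reduction of [1, 9]. Each edge of a graph becomes a sequence with two 1's. An optimal tree joins each such sequence to a neighbour with a single 1, and these neighbours form a vertex cover. The tree pays one unit per sequence and one unit per cover vertex. The first term usually dominates, so only a small gap survives.

We change this scheme in two ways. First, the sequences are points of a high-dimensional grid, and the covering objects are axis-parallel lines. This lets us encode hyperedges with 32 vertices while still paying only one unit per sequence.

Second, we add a time coordinate and present a fresh random set of points at each time. Keeping a line for one more time step costs $1/4$, and starting to use a line costs 1. In the yes case one small set of lines works at all times. In the no case a tree must keep many more lines or change them often.

Several ingredients have precedents:

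- Lemma 1 adapts the pairwise independent test of Austrin and Mossel [3], with the decoding argument of [16].
- Covering sets by subsets with one element fewer is the setting of the Johnson Coverage problem of Cohen-Addad, Karthik and Lee [8].
- Lemma 3 is a subsampling argument in the spirit of [4, 13].
- Sparsifying a hard instance at random and taking a union bound over solutions follows Trevisan [21] (see also [17]).
- Padding with constant sites, used in Lemma 9, is the method of Roch [20].

Throughout, $q=31$ and $r=q+1=32$.

**Definition 1:** Let $\Sigma=\{\textit{open},\textit{closed},\textit{used}\}$ be a set of three colours. A *test* is a function $P:\Sigma^r\to[-1,1]$ whose expectation is at most 0 whenever its arguments are independent and identically distributed.

Let $\mathcal D$ be a distribution on $V^r$, where $V$ is a finite set.

- $\mathcal D$ is *$\delta$-covered* if there is $C\subseteq V$ with $|C|=|V|/q$ such that a tuple drawn from $\mathcal D$ misses $C$ with probability at most $\delta$.
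- $\mathcal D$ is *$\delta$-mixed* if $\mathbb EP(\sigma_1,\dots,\sigma_r)\le\delta$ for every test $P$ and every map $f$ from $V$ to distributions on $\Sigma$. Here $(v_1,\dots,v_r)\sim\mathcal D$, and the colours $\sigma_t\sim f(v_t)$ are then drawn independently.

**Lemma 1:** For every rational $\delta\in(0,1)$ there is $\gamma>0$ such that, for each fixed $R$, a game can be transformed in polynomial time into an explicit distribution $\mathcal D$ on $V^r$ with uniform marginals. If the game has value at least $1-\gamma$, then $\mathcal D$ is $\delta$-covered. If it has value at most $\gamma$, then $\mathcal D$ is $\delta$-mixed.

**Proof:** Choose $A,A'\in\mathbb F_q$ uniformly and independently, and form the $r$-tuple consisting of $A'$ and the $q$ elements $A+sA'$, $s\in\mathbb F_q$. Any two entries are independent and uniform, and some entry is always zero. Let $\mu$ be this distribution with probability $1-\delta/2$, and the uniform distribution on $\mathbb F_q^r$ otherwise. Then Fact 2 applies to $\mu$.

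Put $V=E\times\mathbb F_q^R$. We call $(e,x)$ a *copy* of $(w,x)$ if $w$ is the right endpoint of $e$. To sample from $\mathcal D$:

1. Let $u$ be the left endpoint of a uniformly random edge.
2. Choose edges $e_t=uw_t$ at $u$, for $t\in[r]$, uniformly and independently.
3. Choose $x^1,\dots,x^r\in\mathbb F_q^R$ with independent columns of law $\mu$.
4. Let $v_t$ be a random copy of $(w_t,x^t\circ\pi_{e_t})$, independently for each $t$.

Each $e_t$ is uniform in $E$, so each $v_t$ is uniform in $V$.

Suppose that $\psi$ satisfies a $1-\gamma$ fraction of the edges. Let $C$ consist of the copies of all $(w,x)$ with $x_{\psi(w)}=0$. If every $e_t$ is satisfied and column $\psi(u)$ contains a zero, then some $v_t$ lies in $C$. So $C$ is missed with probability at most $r\gamma+\delta/2$. This is at most $\delta$ when $\gamma$ is small.

Now suppose that the value is at most $\gamma$, and fix $f$. Let $f_{w,\sigma}(x)$ be the probability that a random copy of $(w,x)$ receives colour $\sigma$. Put $g_{u,\sigma}(x)=\mathbb E_{e=uw}f_{w,\sigma}(x\circ\pi_e)$. Given $u$, the colours equal $(\sigma_1,\dots,\sigma_r)$ with probability $\mathbb E\prod_tg_{u,\sigma_t}(x^t)$.

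Take $\tau,d$ from Fact 2 with $\xi=3^{-r}\delta/2$. Call $u$ *bad* if $\mathrm{Inf}_j^{\le d}(g_{u,\sigma})\ge\tau$ for some $j$ and $\sigma$. If $u$ is not bad, the law of the colours given $u$ is within $\delta/2$, in $\ell_1$, of an i.i.d. law. Every test then has conditional expectation at most $\delta/2$. It remains to show that $u$ is bad with probability at most $\delta/2$.

Assign to each bad $u$ a witness $j$. By convexity, at least a $\tau/2$ fraction of the edges $e=uw$ satisfy $\mathrm{Inf}^{\le d}_{\pi_e^{-1}(j)}(f_{w,\sigma})\ge\tau/2$. Each $w$ has at most $6d/\tau$ coordinates with such an influence for some colour. Assign one of them to $w$ at random, if there is any. If $u$ were bad with probability above $\delta/2$, this would satisfy an expected fraction at least $\delta\tau^2/(24d)$ of the edges. That is impossible when $\gamma$ is small. ■

We now fix the constants of the reduction. Put
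$$\varepsilon=10^{-6},\qquad\eta=\varepsilon^r/2,\qquad\zeta=10^{-6}\varepsilon^r.$$
Choose, in this order, integers $z\ge r^2/\zeta$ and $M\ge z/\varepsilon$, a number $\alpha\le\zeta/(4Mz^2)$ whose reciprocal is a positive integer, and a rational $\delta\in(0,\zeta]$ with
$$\sqrt\delta+z\sqrt\delta/(\varepsilon\eta)\le1/10.$$
Let $\mathcal D$ be given by Lemma 1, and put $B=|V|/\alpha$ and $N=B^{400}$. By taking disjoint copies of the game, we may assume that $|V|$ is large. Asymptotic notation refers to $|V|\to\infty$.

**Definition 2:** A *point* is an element of $[N]^z$. A *line in direction $i$* is a set of $N$ points that agree outside coordinate $i$. Independently, each line is *tagged* with probability $\alpha$, and a tagged line receives a uniformly random tag from $V$. Let $W$ be the set of tagged lines.

Let $\mathcal I$ be the set of ordered $r$-tuples of distinct directions. For a point $Z$ and $I=(i_1,\dots,i_r)\in\mathcal I$, the *lines of* $(Z,I)$ are the lines $L_1,\dots,L_r$ through $Z$ in these directions. If they all have tags, say $v_1,\dots,v_r$, then $(Z,I)$ is a *candidate*, and its *weight* is
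$$\mathrm{wt}(Z,I)=\frac{B^r\,\mathcal D(v_1,\dots,v_r)}{N^z\,|\mathcal I|}.$$
Other pairs have weight zero.

For a line $L$, let $\deg(L)$ be the total weight of the candidates that have $L$ among their lines. Let $\mathrm{load}(L)$ be the total weight of the other candidates whose point lies on $L$.

A line receives a given tag with probability $1/B$. Hence every pair $(Z,I)$ has expected weight $1/(N^z|\mathcal I|)$.

**Lemma 2:** With probability $1-o(1)$ all of the following hold:

1. $|W|=(1+o(1))\alpha zN^{z-1}$.
2. $\deg(L)=(1+o(1))r/|W|$, uniformly over $L\in W$.
3. $\mathrm{load}(L)\le2N^{1-z}$ for every line $L$.

In particular, the total weight of all candidates is $1+o(1)$.

**Proof:** The first claim is Chernoff's bound.

Fix $L$ and condition on its tag, or on its having none. Apart from $L$ itself, the lines through different points of $L$ are different. So $\deg(L)$ and $\mathrm{load}(L)$ are each a sum of $N$ independent terms lying in $[0,B^rN^{-z}]$. The mean of $\mathrm{load}(L)$ is $(1-r/z)N^{1-z}$. Since $\mathcal D$ has uniform marginals, the mean of $\deg(L)$ for a tagged line is $rN^{1-z}/(\alpha z)$.

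By Hoeffding's inequality, a deviation of $N^{3/4-z}$ has probability at most $2\exp(-2\sqrt N/B^{2r})$. A union bound over the $zN^{z-1}$ lines gives the second and third claims. Finally, the total weight equals $\frac1r\sum_{L\in W}\deg(L)$. ■

The next lemma says that the geometry of the grid does not help a colouring, even one chosen after the tags are known.

**Lemma 3:** Suppose that $\mathcal D$ is $\delta$-mixed, and fix a test $P$. With probability $1-o(1)$, every colouring $c:W\to\Sigma$ satisfies
$$\sum_{(Z,I)}\mathrm{wt}(Z,I)\,P\big(c(L_1),\dots,c(L_r)\big)\le3\zeta.$$

**Proof:** Let $\omega_L(v)=B$ if $L$ has tag $v$, and let $\omega_L(v)=0$ otherwise. Thus $\mathbb E\omega_L(v)=1$. For $0\le j\le z$, let $\omega^j_L$ be identically 1 if the direction of $L$ is at most $j$, and equal to $\omega_L$ otherwise. For a colouring $c$ of all pairs $(L,v)$, put
$$\Phi_j(c)=\mathbb E\Big[P\big(c(L_1,v_1),\dots,c(L_r,v_r)\big)\prod_t\omega^j_{L_t}(v_t)\Big].$$
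The expectation is over independent uniform $Z$ and $I$, and an independent tuple $(v_t)\sim\mathcal D$. The sum in the lemma is $\Phi_0(c)$ for a colouring that ignores $v$.

We first bound $\Phi_z$. Replacing $I$ by $r$ independent uniform directions changes $\Phi_z(c)$ by at most $r^2/z\le\zeta$. After this change, fix $Z$, and let $f(v)$ be the law of $c(L,v)$ for a random line $L$ through $Z$. The colours are now generated exactly as in Definition 1. Hence $\Phi_z(c)\le\delta+\zeta\le2\zeta$.

It therefore suffices to show, for each $j\ge1$, that $\max_c\Phi_{j-1}(c)\le\max_c\Phi_j(c)+o(1)$ with probability $1-o(1)$.

Fix the tags in the directions above $j$. Let $c'$ be the restriction of $c$ to lines whose direction is not $j$. Separating the tuples $I$ that contain $j$ gives
$$\Phi_{j-1}(c)=\Phi^\circ(c')+\mathbb E_{L,v}\big[\omega_L(v)\,Q_{L,v}(c(L,v))\big],\qquad Q_{L,v}(\sigma)=\mathbb E_{s\in[N]}Q_{L,v}(\sigma,s).$$
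Here $L$ is a uniform line in direction $j$, and $v$ is uniform in $V$. The number $Q_{L,v}(\sigma,s)$ is $r/z$ times the conditional expectation of $P$, with colour $\sigma$ for $L$, multiplied by the other $r-1$ factors $\omega^j$. The conditioning is that $Z$ is the point of $L$ with $Z_j=s$, and that $i_t=j$ and $v_t=v$ for some $t$. The same formula holds for $\Phi_j(c)$, with 1 in place of $\omega_L(v)$.

We use two properties of $Q_{L,v}(\sigma,s)$. Its absolute value is at most $B^r$, and it depends on $c'$ only through the lines inside the hyperplane $Z_j=s$.

For fixed $c'$, maximizing over the remaining colours replaces $Q_{L,v}(c(L,v))$ in both formulas by $G_{L,v}=\max_\sigma Q_{L,v}(\sigma)$. So we must show that, with probability $1-o(1)$,
$$\max_{c'}\big|\mathbb E_{L,v}[(\omega_L(v)-1)G_{L,v}]\big|=o(1).\tag{1}$$

Given $c'$, define $\widehat G$ in the same way as $G$, but average over a list of $\sqrt N$ values of $s$ rather than over all of $[N]$. For a list of independent uniform values, the variance bound gives $\mathbb E|G_{L,v}-\widehat G_{L,v}|\le3B^rN^{-1/4}$. So some list achieves this bound on average over $(L,v)$. For that list, replacing $G$ by $\widehat G$ changes the expression in (1) by at most $3B^{r+1}N^{-1/4}=o(1)$.

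The function $\widehat G$ is determined by the list and by the colours in the listed hyperplanes. Hence the number of possible functions $\widehat G$ is at most
$$\big(N\cdot3^{z|V|N^{z-2}}\big)^{\sqrt N}=\exp\big(O(BN^{z-3/2})\big).$$
This family of functions does not depend on the tags in direction $j$. For a fixed member, $\mathbb E_{L,v}[(\omega_L(v)-1)\widehat G_{L,v}]$ is an average of $N^{z-1}$ independent variables of mean zero, each bounded by $B^{r+1}$. By Hoeffding's inequality, its absolute value exceeds $N^{-1/8}$ with probability at most $2\exp(-N^{z-5/4}/(2B^{2r+2}))$. Since $N^{1/4}=B^{100}$ and $2r+3=67$, a union bound proves (1). ■

We next select the points that will become the input sequences.

**Definition 3:** There are $M$ *times* $y=1,\dots,M$. At each time there are two *rounds*, and each round has $\lfloor(1-\varepsilon)|W|/r\rfloor$ steps. Let $n$ be the total number of steps. Each step chooses one candidate $(Z,I)$ and creates the *terminal* $(Z,y)$, where $y$ is the current time.

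A line is *used* if it is one of the lines of a candidate already chosen in the current round. A candidate $(Z,I)$ is *blocked* if some line through $Z$, in a direction outside $I$, is tagged or contains the point of an earlier terminal. A candidate is *available* if it is not blocked and none of its lines is used.

If the available candidates have total weight less than $\eta$, the construction *halts*. Otherwise the step chooses an available candidate with probability proportional to its weight.

The construction takes polynomial time. All its random choices can be simulated by fair coins with exponentially small error. When Lemma 2 holds, we have
$$M|W|=(16+o(1))\,n/(1-\varepsilon).\tag{2}$$
Because $z>r$, the blocking rule immediately gives the following.

**Fact 3:** Distinct terminals have distinct points. An untagged line contains the point of at most one terminal. The tagged lines through the point of a terminal are exactly the $r$ lines of its candidate.

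**Definition 4:** Identify a point $Z$ with the set $\{(i,Z_i):i\in[z]\}$. Identify a line with the $(z-1)$-element set common to its points.

The graph $\mathcal G$ has a vertex $(A,y)$ for every $A\subseteq[z]\times[N]$ and $y\in[M]$. It has two kinds of edges:

- *Heavy* edges, of length 1, join $(A,y)$ to $(A',y)$ when $|A\triangle A'|=1$.
- *Light* edges, of length $1/4$, join $(A,y)$ to $(A,y+1)$.

A *Steiner tree* is a tree in $\mathcal G$ that contains all the terminals.

A *run* is a pair $(L,J)$, where $L\in W$ and $J\subseteq[M]$ is a nonempty interval. Its *cost* is $1+(|J|-1)/4=(|J|+3)/4$. It *covers* the terminal $(Z,y)$ if $Z$ lies on $L$ and $y\in J$. A *cover* is a set of runs that covers every terminal, and its cost is the sum of their costs.

**Lemma 4:** Suppose that $\mathcal D$ is $\delta$-covered. With probability at least $4/5$, either the construction halts or there is a Steiner tree of length at most $1.12904\,n$. This tree uses only vertices $(A,y)$ in which $A$ is a subset of a point.

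**Proof:** Let $C$ be as in Definition 1, and let $W_C$ be the set of lines with a tag in $C$. With probability $1-o(1)$, Lemma 2 holds and $|W_C|=(1+o(1))|W|/31$.

Call a candidate, and the terminal it creates, *missed* if none of its lines belongs to $W_C$. The expected total weight of the missed candidates is at most $\delta$. So this weight is at most $\sqrt\delta$ with probability at least $1-\sqrt\delta$. In that event, each step creates a missed terminal with probability at most $\sqrt\delta/\eta$. By Markov's inequality and the choice of $\delta$, with overall probability at least $9/10$ there are at most $\varepsilon n/z$ missed terminals.

Take the path $\{\emptyset\}\times[M]$ and the paths $\{L\}\times[M]$ for $L\in W_C$. Join each of the latter to the former by $z-1$ heavy edges. Attach each terminal that is not missed by one heavy edge. Attach each missed terminal $(Z,y)$ to $(\emptyset,y)$ by $z$ heavy edges.

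The resulting subgraph is connected. By (2) and $z\le\varepsilon M$, its length is at most
$$n+\varepsilon n+|W_C|\Big(\frac M4+z\Big)+\frac M4\le\Big(1+\varepsilon+\frac{16}{31}\cdot\frac{1/4+\varepsilon}{1-\varepsilon}+o(1)\Big)n\le\Big(\frac{35}{31}+2\varepsilon\Big)n.$$
This is less than $1.12904\,n$. Take a spanning tree of the subgraph. ■

For the converse we must allow a tree to use any vertex of $\mathcal G$. The next lemma shows that runs are all it needs.

**Lemma 5:** If the construction does not halt and there is a Steiner tree of length $\ell$, then there is a cover of cost at most $\ell+2-n$.

**Proof:** Delete the heavy edges of the tree. Each remaining component, which we call a *piece*, is a path $\{A\}\times J$. Give it the cost $1+(|J|-1)/4$. There is one more piece than there are heavy edges, so the costs of the pieces sum to $\ell+1$.

By Fact 3, the terminals lie in $n$ different pieces. Root the tree of pieces at one of these. Every other terminal piece $\{Z\}\times J'$ has a parent $\{A\}\times J$ with $|A\triangle Z|=1$ and $J\cap J'\ne\emptyset$. Since $|A|=z\pm1$, the parent is not a terminal piece.

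For each such child, extend the parent's interval to include $J'$. This raises the parent's cost by at most $(|J'|-1)/4$. Then discard all pieces except these parents. The remaining cost is at most $\ell+1-n$.

The points of the terminal children of a parent all lie on a single line $L$. If $|A|=z-1$, this line is $A$. If $|A|=z+1$, then $A$ has exactly two elements with the same first coordinate, and deleting both gives $L$.

If $L$ is tagged, replace the parent by the run with line $L$ and the parent's interval. If $L$ is not tagged, Fact 3 shows that the parent has only one terminal child, and we use a tagged line through that child's point instead. Neither replacement changes the cost. One further run of cost 1 covers the terminal at the root. ■

It remains to rule out cheap covers when $\mathcal D$ is mixed. Put $a=3/10$, and for an integer $X\ge0$ define
$$Y(X)=\begin{cases}a^X&\text{if }X\ge1,\\0&\text{if }X=0.\end{cases}$$
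We will apply $Y$ to the number of lines that cover a terminal. It penalizes both leaving the terminal uncovered and covering it more than once.

**Lemma 6:** Suppose that $\mathcal D$ is $\delta$-mixed. With probability $1-o(1)$, the tags satisfy Lemma 2 and have the following two properties at every step, whatever the earlier choices were:

1. The construction does not halt.
2. For every $O\subseteq W$, the number $X$ of lines of the chosen candidate that belong to $O$ satisfies $\mathbb EY(X)\le0.1326$.

**Proof:** Let
$$\varphi=\max_{0\le c\le1}\big[(a+(1-a)c)^r-c^r\big].$$
With $\rho=(1-a)^{1/(r-1)}$, the derivative of the bracket has the sign of $\rho(a+(1-a)c)-c$. This expression decreases in $c$ and vanishes at $c=\rho a/(1-\rho^r)\in[0,1]$. Hence
$$\varphi=\frac{a^r}{(1-\rho^r)^{r-1}}=0.3\left(\frac{0.3}{1-0.7^{32/31}}\right)^{31}<0.13258.$$

We use two tests. The first, $P_1$, is zero if some colour is *used*. Otherwise it is $Y(X)-\varphi$, where $X$ counts the *open* colours. Suppose the colours are i.i.d., *open* with probability $o$ and *closed* with probability $c$. The expectation of $P_1$ is then $(c+ao)^r-c^r-\varphi(c+o)^r$. This is at most 0 by homogeneity and the definition of $\varphi$.

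The second test is
$$P_2=\varepsilon^{r-1}X'-(r-1)\varepsilon^r-\mathbf 1[X'=r],$$
where $X'$ counts the colours other than *used*. If each i.i.d. colour is of this kind with probability $u$, the expectation is $r\varepsilon^{r-1}u-(r-1)\varepsilon^r-u^r$. This is at most 0 by the AM–GM inequality. Both tests take values in $[-1,1]$.

Assume that Lemma 2 holds, and that Lemma 3 holds for $P_1$ and $P_2$. Consider any step. At most $|W|+zn\le zM|W|$ lines are tagged or contain the point of an earlier terminal. Every blocked candidate contributes to the load of one of these lines. So the blocked candidates have total weight at most
$$zM\cdot2\alpha zN^{z-1}\cdot2N^{1-z}=4\alpha Mz^2\le\zeta.$$

Give the used lines the colour *used*. Colour the other lines of $W$ *open* if they belong to $O$, and *closed* otherwise. Let $\beta$ be the total weight of the candidates with no used line.

At least $\varepsilon|W|$ lines of $W$ are unused, so their degrees sum to at least $r\varepsilon-o(1)$. Lemma 3 for $P_2$ gives
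$$\beta\ge r\varepsilon^r-(r-1)\varepsilon^r-3\zeta-o(1)\ge\varepsilon^r-4\zeta.$$
The available weight is therefore at least $\beta-\zeta\ge\eta$, which proves the first property.

By Lemma 3 for $P_1$, the weighted sum of $Y(X)$ over the candidates with no used line is at most $\varphi\beta+3\zeta$. Since $Y\ge0$,
$$\mathbb EY(X)\le\frac{\varphi\beta+3\zeta}{\beta-\zeta}\le\varphi+\frac{4\zeta}{\eta}=\varphi+8\cdot10^{-6}<0.1326.$$
This proves the second property. ■

**Lemma 7:** Suppose that $\mathcal D$ is $\delta$-mixed. With probability $1-o(1)$, the construction does not halt and every cover costs more than $0.19345\,n$.

**Proof:** Fix tags as in Lemma 6, and fix a set $\mathcal F$ of runs. At a step at time $y$, let $O$ be the set of lines $L$ such that $y\in J$ for some $(L,J)\in\mathcal F$. Let $X_1,\dots,X_n$ be the resulting counts in Lemma 6. Conditioning on one step at a time gives
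$$\mathbb E\prod_iY(X_i)\le0.1326^n.$$

By Fact 3, $\mathcal F$ is a cover exactly when every $X_i\ge1$. A line is used at most once per round, so $\sum_iX_i\le2\sum_{(L,J)\in\mathcal F}|J|$. Therefore
$$\Pr[\mathcal F\text{ is a cover}]\le0.1326^n\prod_{(L,J)\in\mathcal F}a^{-2|J|}.$$

Put $w=2/25$, which is less than $a^2$. Multiply the last inequality by $w^{4\,\mathrm{cost}(\mathcal F)}=\prod_{(L,J)\in\mathcal F}w^{|J|+3}$ and sum over all $\mathcal F$. There are at most $M|W|$ runs of each length, so
$$\mathbb E\sum_{\text{covers }\mathcal F}w^{4\,\mathrm{cost}(\mathcal F)}\le0.1326^n\prod_{\text{runs }(L,J)}\Big(1+w^3(w/a^2)^{|J|}\Big)\le0.1326^n\exp\Big(M|W|\,\frac{w^4}{a^2-w}\Big).$$
We have $w^4/(a^2-w)=0.004096$. By (2), the exponential factor is at most $e^{0.0656n}$.

Next, $\ln0.1326<-2.0204$ and $4\cdot0.19345\cdot\ln(1/w)<1.9545$. By Markov's inequality, a cover of cost at most $0.19345\,n$ exists with probability at most
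$$e^{(1.9545+0.0656-2.0204)n}=e^{-0.0003n}.$$
This tends to zero. ■

Lemmas 4, 5 and 7 combine as follows.

**Corollary 1:** If $\mathcal D$ is $\delta$-covered, then with probability at least $4/5$ the construction halts or yields a Steiner tree of length at most $1.12904\,n$. If $\mathcal D$ is $\delta$-mixed, then with probability $1-o(1)$ it does not halt and every Steiner tree has length at least $1.19344\,n$. The ratio of these two bounds exceeds $1.05703$.

The last step is to pass from $\mathcal G$ to sequences. Encode the vertex $(A,y)$ by four copies of the characteristic vector of $A$, followed by $1^{y-1}0^{M-y}$. Let $S_0$ be the set of encodings of the terminals. These are $n$ distinct sequences of length $k_0=4zN+M-1$.

**Lemma 8:** The optimal parsimony score of $S_0$ is four times the length of a shortest Steiner tree.

**Proof:** The encoding multiplies edge lengths by four. Given a Steiner tree, attach a leaf with the same sequence to each internal terminal, and prune the branches without terminals. This gives a solution of MP whose score is at most four times the length.

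Conversely, take a solution of MP with score $m$. Among the four blocks of $zN$ sites, choose the one with the fewest changes over the whole tree. Map each sequence to $(A,y)$, where $A$ is read from that block and $y-1$ is the number of 1's in the last $M-1$ sites. The leaves are mapped to the terminals.

The distances in $\mathcal G$ across the edges of the tree sum to at most $m/4$. Replacing each edge by a shortest path gives a connected subgraph that contains all the terminals and has length at most $m/4$. ■

**Lemma 9:** Fix an integer $b\ge4$. Let $m$ be the optimal parsimony score of $S_0$, and form $S$ by appending zeros to each sequence up to length $k=(nk_0)^b$. If $nk_0$ is large enough, the optimal AML loss and the optimal ML loss of $S$ both lie between $(1-3/b)\,m\ln k$ and $m\ln(ek)$.

**Proof:** The optimal ML loss is at most the optimal AML loss. So it suffices to bound AML from above and ML from below.

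Pad a most parsimonious labelling with zeros, and take $p_e=d_e/k\le1/2$. An edge with $d_e\ge1$ has loss $kH(d_e/k)\le d_e\ln(ek/d_e)$, and an edge with $d_e=0$ has loss zero. This gives the upper bound.

Now let $(T,\mathbf p)$ have ML loss $\Lambda\le m\ln(ek)\le nk_0\ln(ek)$. Suppressing vertices of degree two preserves the likelihood, so we may assume that $T$ has at most $2n$ edges. Let each edge flip the state independently with probability $p_e$. The likelihood is a product over sites. The factor for a site is the probability that the leaves show its pattern or the complementary pattern.

Two leaves separated by $e$ agree with probability at most
$$\frac{1+|1-2p_e|}{2}=1-\min(p_e,1-p_e).$$
The $k-k_0$ constant sites therefore force $\min(p_e,1-p_e)\le\Lambda/(k-k_0)$.

Say that an edge *deviates* if it takes the less likely of its two actions. By a union bound, at least $l$ edges deviate with probability at most $\theta^l$, where
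$$\theta=\frac{2n\Lambda}{k-k_0}\le k^{-1+3/b}.$$

With probability above $1/2$, no edge deviates. The leaves are also constant with probability at least $e^{-\Lambda/(k-k_0)}>1/2$. Hence the outcome without deviations is constant on the leaves. It follows that, up to complementation, the leaf pattern is always the one obtained by flipping just the deviating edges.

A site that needs $l$ changes on $T$ thus has a factor at most $\theta^l$. The numbers $l$ for the sites of $S_0$ sum to at least $m$. So $\Lambda\ge m\ln(1/\theta)\ge(1-3/b)\,m\ln k$. ■

We can now state the main result.

**Theorem 1:** Assume Fact 1 and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then no polynomial-time algorithm approximates the loss of AML on binary sequences within a factor of $1.057$. The same holds for the loss of ML and for MP on binary sequences, and for the Steiner tree problem in graphs.

**Proof:** Given a game from Fact 1, apply Lemma 1 and run the construction. If it halts, answer "yes".

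Otherwise, Corollary 1 and Lemma 8 give an instance of MP with a gap above $1.05703$ between two known thresholds. For a sufficiently large constant $b$, Lemma 9 turns this into instances of AML and ML with a gap above $1.05701$.

For graphs, restrict $\mathcal G$ to the vertices $(A,y)$ in which $A$ is a subset of a point. This subgraph has $M(N+1)^z$ vertices and contains the tree of Lemma 4. The lower bound of Corollary 1 still applies to it.

In each case, run the approximation algorithm and evaluate its output to a small relative error, using Felsenstein's algorithm [10] for ML. Comparing the result with the thresholds distinguishes the two kinds of games with probability at least $2/3$. By Fact 1, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ■

For AML, much less padding is enough.

**Corollary 2:** Fix $\kappa>0$ and require $p_e\le1/2$. Under the assumptions of Theorem 1, its conclusion for AML holds even for sequences of length $k\le n^\kappa$, and even if the root term $k\ln2$ is added to the loss.

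**Proof:** We may assume $\kappa<1$. Pad $S_0$ only to length $k=k_0^b$. We have $k_0=\Theta(N)$ and $n=\Theta(N^{z-1})$. So, having fixed $b$, we can choose the constant $z$ large enough that $k\le n^\kappa$.

The upper bound $m\ln(ek)$ of Lemma 9 is unchanged. For the lower bound, an edge with $d$ differences has loss at least
$$kH\big(\min(d/k,1/2)\big)\ge\min(d,k_0)\ln(k/k_0).$$
Restricting any labelling to the first $k_0$ sites shows that $\sum_e\min(d_e,k_0)\ge m$. Hence the loss is at least $(1-1/b)\,m\ln k$.

Finally, $m\ge n-1$, so the root term is $o(m)$. For large $b$, the proof of Theorem 1 now applies. ■

## 3 Concluding Remarks and Future Directions

We have shown that Unique Games reduces, by a randomized reduction, to approximating the loss of binary AML within $1.057$. The bound is essentially the ratio of two costs per sequence. The first, $35/31$, is what a tree pays when one cover works at all times. The second, at least $1.1934$, is what it pays when the covering constraints behave as if they were random. Two questions remain.

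1. *Make the reduction deterministic.* Lemma 7 is a union bound over exponentially many sets of runs. We do not know how to construct terminals with the same property explicitly, and so we do not obtain the bound $1.057$ from $\mathrm{P}\ne\mathrm{NP}$.

2. *Determine the approximation threshold.* A considerable gap remains between $1.057$ and the ratio of about $1.39$ achieved by algorithms. Lemma 7 counts all covers, including those that can obviously be shortened. Counting only locally optimal covers may improve the constant.
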